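\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotic Newton-Step Generation and Q-Superlinear Convergence with a Fixed Number of Stored Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
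Ansari-\"Onnestam and Forsgren showed that a few stored vectors suffice to generate the Newton step of a strictly convex quadratic, whatever step lengths are taken. We prove a counterpart for nonquadratic functions. We construct a quasi-Newton method that stores eight vectors, evaluates one gradient per iteration, and satisfies the Dennis--Mor\'e condition for every bounded sequence of nonzero step lengths under which it converges to a nondegenerate minimizer. With unit steps it converges locally and Q-superlinearly, and with Armijo backtracking it does so globally on smooth strongly convex functions. Dini continuity of the Hessian is sufficient, and the result extends to compact perturbations of the identity in Hilbert space. For a Lipschitz Hessian in dimension $n$, the Q-order can be made at least $1+1/(4n+20)$. Three converse results hold for all deterministic span methods with limited memory. For fixed memory, the Q-order cannot exceed $1+O(1/n)$. Q-superlinear convergence can be guaranteed on a family of smoothness classes exactly when one modulus of continuity dominates the family. Finally, finite termination on all locally quadratic problems excludes Q-superlinear convergence on all $C^\infty$ problems.
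\end{abstract}

\noindent\textbf{Keywords.} quasi-Newton method, limited memory, Q-superlinear convergence, Dennis--Mor\'e condition, Krylov subspace method.

\section{Introduction}

The problem studied in this paper is
\begin{equation}\label{prob}
  \mathop{\mathrm{minimize}}_{x\in X}\quad f(x), \tag{P}
\end{equation}
where $X$ is $\rn$, $n\ge2$, or an infinite-dimensional real Hilbert space, and $f$ has a continuous gradient $g$. A quasi-Newton method for \eqref{prob} sets
\[
  x_{k+1}=x_k+\alpha_kp_k,\qquad B_kp_k=-g_k,
\]
with $g_k=g(x_k)$ and $B_k\succ0$. Methods that store a full matrix, such as BFGS, produce directions that approach the Newton direction. They therefore converge Q-superlinearly, meaning that $\norm{x_{k+1}-x^*}/\norm{x_k-x^*}\to0$, with one gradient per iteration. The loss of this property is commonly regarded as the price of limited memory.

For quadratic $f$, Ansari-\"Onnestam and Forsgren \cite{AF} showed that generating the Newton step requires neither a full matrix nor exact line search. Their direction is the sum of a stored subspace Newton step and a second component, of freely chosen length, along which new curvature is measured. They rely on the Hessian being constant. We ask whether a fixed number of vectors can still deliver the Newton direction, at every late iteration and for arbitrary step lengths, when the Hessian varies.

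The answer is affirmative in the asymptotic sense of Dennis and Mor\'e (Theorem~\ref{thm:main}). We keep the splitting of the direction, but make the second component orthogonal to the first and give it a small prescribed relative length. No step length can then bring the iterate too close to the stored estimate of the minimizer. That estimate remains much more accurate than the iterate for a whole cycle of iterations, during which the small components supply the Hessian actions needed to compute the next estimate. To our knowledge, this is the first method that has memory independent of the dimension, uses one gradient per iteration, and converges Q-superlinearly under the classical assumptions.

We also show that the form of this result is forced (Theorem~\ref{thm:lower}). For span methods with limited memory, its smoothness hypothesis cannot be weakened, its dependence on the dimension is of the right order, and asymptotic generation of the Newton step cannot be combined with finite termination on all locally quadratic problems.

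Notation and earlier work are given in Section~\ref{sec:background}. Section~\ref{sec:offset} introduces offset Newton steps and the information that they yield. Section~\ref{sec:method} assembles these steps into a method and proves its convergence. The converse results are in Section~\ref{sec:limits}.

\section{Background}\label{sec:background}

We write $u^Tv$ for the inner product, also in Hilbert space. Arithmetic is exact throughout.

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ as $t\to0$ and $\omega(t)/t$ is nonincreasing. It is a \emph{Dini modulus} if $\int_0^1\omega(t)t^{-1}dt<\infty$. Relations such as $\omega=O(\Omega)$ refer to $t\to0$.
\end{definition}

Thus $\omega(st)\le s\,\omega(t)$ for $s\ge1$, and $\omega(st)\ge s\,\omega(t)$ for $s\le1$. Lipschitz and H\"older moduli are Dini moduli.

\begin{assumption}\label{ass}
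The function $f$ is twice continuously differentiable near a point $x^*$ with $g(x^*)=0$. The Hessian $H=\nabla^2f(x^*)$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$. For some modulus $\omega$, $\norm{\nabla^2f(x)-H}\le\omega(\norm{x-x^*})$ for $x\ne x^*$ near $x^*$.
\end{assumption}

This assumption is in force in Sections~\ref{sec:background}--\ref{sec:method}. We fix a ball $\B$ centered at $x^*$ on which the last bound holds and $\norm{\nabla^2f(x)-H}\le\mu/2$. For $x\in\B$ and $e=x-x^*$,
\begin{equation}\label{basic}
  \tfrac{\mu}{2}\norm{e}\le\norm{g(x)}\le2L\norm{e},\qquad g(x)^Te\ge\tfrac{\mu}{2}\norm{e}^2 .
\end{equation}
The dimension enters our convergence analysis only through
\[
  \varepsilon_N=\inf\{\norm{R(H)}: R\text{ a polynomial},\ \deg R\le N,\ R(0)=1\}.
\]
This number bounds the relative error, in the energy norm, after $N$ steps of the method of conjugate gradients (CG) \cite[Chapter 5]{NW}. It is zero if $H$ has at most $N$ distinct spectral values.

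\subsection{Superlinear convergence with full memory}

Dennis and Mor\'e \cite{DM} characterized Q-superlinear convergence of a convergent unit-step iteration by the condition
\begin{equation}\label{dm}
  \norm{(B_k-H)p_k}/\norm{p_k}\to0 .
\end{equation}
For BFGS, Q-superlinear convergence was proved locally by Broyden, Dennis and Mor\'e \cite{BDM}, and globally on convex problems by Powell \cite{Pow}. Griewank \cite{Gri} treated Hilbert spaces, with an initial approximation that differs from $H$ by a compact operator. A Q-order greater than one cannot be guaranteed for BFGS with exact line search \cite{LLW}.

\subsection{Methods with limited memory}

The standard guarantee for limited-memory BFGS is R-linear convergence \cite{LN}. Berahas, Curtis and Zhou \cite{BCZ} recover the behavior of full BFGS by aggregating curvature pairs, of which up to $n$ may be needed. Gao, Mokhtari and Koppel \cite{GMK} prove a superlinear rate with fixed memory. They use entries of the Hessian, and assume a bound on a condition number of the approximation errors generated by the algorithm.

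Restarted nonlinear CG with exact line search converges $n$-step quadratically \cite{Coh}. Truncated Newton methods converge superlinearly in their outer iterations and can be run with gradient differences \cite{DS,OL}. These results give one superlinear reduction per block of evaluations. They do not give \eqref{dm} at each step between consecutive evaluations.

Our construction borrows the inner CG iteration from truncated Newton methods. It takes from \cite{AF} the splitting of the direction and the recovery of Hessian actions from steps of arbitrary length. Predicting gradients at unvisited points, in order to avoid line searches, goes back to Dixon \cite{Dix}. Modifying steps so that they carry enough information is a familiar device for full-matrix secant methods; see, e.g., \cite{MT}.

\section{Offset Newton steps}\label{sec:offset}

Let $z$ be an estimate of $x^*$, called the \emph{anchor}, and let $0<\theta\le\frac12$. At a point $x_i\neq z$, the vector $d_i=z-x_i$ is an estimate of the Newton step. An \emph{offset} is a vector $q_i$ with
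\begin{equation}\label{offset}
  q_i^Td_i=0,\qquad\norm{q_i}=\theta\norm{d_i}.
\end{equation}
We consider a sequence of steps $x_{i+1}=x_i+a_i(d_i+q_i)$, $i=0,1,\dots$, with a common anchor and arbitrary $a_i\ne0$. The first lemma limits how fast such a sequence can approach the anchor.

\begin{lemma}\label{lem:dist}
For every $a_i$, it holds that $\frac{\theta}{2}\norm{d_i}\le\norm{d_{i+1}}\le(1+2|a_i|)\norm{d_i}$.
\end{lemma}

\begin{proof}
Since $d_{i+1}=(1-a_i)d_i-a_iq_i$, we have
\begin{equation}\label{dnorm}
  \norm{d_{i+1}}^2=\bigl((1-a_i)^2+a_i^2\theta^2\bigr)\norm{d_i}^2 .
\end{equation}
The factor is at most $(1+2|a_i|)^2$, and its minimum over $a_i$ is $\theta^2/(1+\theta^2)\ge\theta^2/4$.
\end{proof}

To improve the anchor by CG, we need the gradient at $z$ and the action of $H$ on given vectors. Both must be found without visiting $z$. Each step gives the prediction
\begin{equation}\label{pred}
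  h_i=g_i+\frac1{a_i}(g_{i+1}-g_i)
\end{equation}
of the gradient at $z+q_i$. Let $\xi=1$ if $a_0\le1$ and $\xi=-1$ otherwise, and set
\begin{align}
  q_1&=-\xi\bigl((1-a_0)q_0+a_0\theta^2d_0\bigr),\label{q1}\\
  \hat g&=\frac{h_1+|1-a_0|h_0-\xi a_0\theta^2g_0}{1+|1-a_0|-\xi a_0\theta^2}.\label{ghat}
\end{align}
For $i\ge2$ and $u\in\spn\{d_i,q_i\}$, set
\begin{equation}\label{y}
  y=\frac{u^Td_i}{\norm{d_i}^2}(\hat g-g_i)+\frac{u^Tq_i}{\norm{q_i}^2}(h_i-\hat g).
\end{equation}
The error bounds for these quantities do not involve the step lengths.

\begin{lemma}\label{lem:info}
The vector $q_1$ in \eqref{q1} is an offset at $x_1$. Suppose that all $x_i$ and $z+q_i$ lie in a ball of radius $\rho$ centered at $x^*$ and contained in $\B$. With $\nu=6\rho\,\omega(\rho)$,
\[
  \norm{\hat g-H(z-x^*)}\le\nu,\qquad
  \norm{y-Hu}\le\frac{4\nu}{\theta\norm{d_i}}\norm{u}.
\]
\end{lemma}

\begin{proof}
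Multiplying \eqref{q1} by $d_1=(1-a_0)d_0-a_0q_0$ and using \eqref{offset} gives $q_1^Td_1=0$. Moreover, $\norm{q_1}^2=\theta^2((1-a_0)^2+a_0^2\theta^2)\norm{d_0}^2=\theta^2\norm{d_1}^2$ by \eqref{dnorm}.

Let $G(x)=H(x-x^*)$. Then $\norm{g_i-G(x_i)}\le\rho\,\omega(\rho)$. Also $(g_{i+1}-g_i)/a_i=\bar H(d_i+q_i)$, where $\bar H$ is the average Hessian between $x_i$ and $x_{i+1}$. As $\norm{\bar H-H}\le\omega(\rho)$ and $\norm{d_i+q_i}\le2\rho$, it follows that $\norm{h_i-G(z+q_i)}\le3\rho\,\omega(\rho)$.

By \eqref{q1},
\[
 (z+q_1)+|1-a_0|(z+q_0)-\xi a_0\theta^2x_0=\bigl(1+|1-a_0|-\xi a_0\theta^2\bigr)z .
\]
Hence the affine combination \eqref{ghat}, applied to $G(z+q_1)$, $G(z+q_0)$ and $G(x_0)$, gives $G(z)$. Its weights are nonnegative unless $0<a_0\le1$. In that case the denominator is at least $\frac34$, and the only negative weight is at least $-\frac13$. The absolute values of the weights thus sum to less than $2$, which proves the first bound.

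Consequently, $\hat g-g_i$ and $h_i-\hat g$ are within $2\nu$ of $Hd_i$ and $Hq_i$, respectively. The coefficients in \eqref{y} are those of $u$ in the orthogonal basis $d_i,q_i$. Therefore $\norm{y-Hu}\le2\nu(\norm{d_i}^{-1}+\norm{q_i}^{-1})\norm{u}$, which proves the second bound.
\end{proof}

For any given $u$, the offset can be chosen so that $u\in\spn\{d_i,q_i\}$. After the first two steps, each step therefore supports one CG update. We start from $w=z$, $r=\hat g$, $u=-\hat g$. If $u^Ty>0$, we perform in order
\begin{equation}\label{cg}
  \tau\gets-\frac{r^Tu}{u^Ty},\qquad w\gets w+\tau u,\qquad r\gets r+\tau y,\qquad u\gets-r+\frac{r^Ty}{u^Ty}u .
\end{equation}
If $u^Ty\le0$, the vectors $w$, $r$ and $u$ are left unchanged. The final $w$ will be the next anchor.

\section{A limited-memory method for arbitrary step lengths}\label{sec:method}

The method works in cycles. The length of a cycle and the size of its offsets are determined by the gradient norm $t$ at its first point.

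\begin{definition}\label{def:schedule}
A \emph{schedule} consists of a modulus $\Omega$ and a function $N:(0,\infty)\to\{1,2,\dots\}$, bounded on compact sets, with $N(t)=o(\log(1/\Omega(t)))$. It defines
\[
  \varphi(t)=\Omega(t)^{1/3},\qquad\theta(t)=\min\bigl\{\tfrac12,\ 2\varphi(t)^{1/(N(t)+5)}\bigr\}.
\]
The schedule is \emph{admissible} for $f$ if $\omega(t)+\varepsilon_{N(t)}=O(\Omega(t))$.
\end{definition}

Note that $\theta(t)\to0$ as $t\to0$. For a Lipschitz Hessian on $\rn$, the schedule $\Omega(t)=t$, $N(t)=n$ is admissible. Other choices are given in Subsection~\ref{subsec:schedule}.

An anchor is kept only while it passes the test
\begin{equation}\label{test}
  -g_i^Td_i\ge2\theta\max\{\norm{g_i}^2,\norm{d_i}^2\}.
\end{equation}
If the test fails, a \emph{damped} cycle is started from the steepest-descent direction. In Algorithm~\ref{alg}, the index $i$ counts steps within a cycle. We use $k$ to count all steps consecutively. The algorithm stops if a zero gradient is met.

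\begin{algorithm}[ht]
\caption{An offset quasi-Newton method for \eqref{prob}}\label{alg}
\begin{algorithmic}
\Require a point $x$ and a schedule $(\Omega,N)$
\State $z\gets x-g(x)$; the first cycle is damped;
\Loop
\State $x_0\gets x$;\quad $t\gets\norm{g_0}$;\quad $N\gets N(t)$;\quad $\theta\gets\theta(t)$;
\State $\lambda\gets\theta/(N+2)$ if the cycle is damped, and $\lambda\gets1$ otherwise;
\For{$i=0,\dots,N+2$}
  \State $d_i\gets z-x_i$;
  \If{\eqref{test} fails}
    \State $x\gets x_i$;\quad $z\gets x_i-g_i$;\quad the next cycle is damped;\quad\textbf{break}
  \ElsIf{$i=N+2$} \Comment{the cycle is \emph{completed}}
    \State $x\gets x_i$;\quad $z\gets w$;\quad the next cycle is undamped;\quad\textbf{break}
  \EndIf
  \State Choose an offset $q_i$: freely if $i=0$, by \eqref{q1} if $i=1$,
  \State \qquad and such that $u\in\spn\{d_i,q_i\}$ if $i\ge2$;
  \State $p_i\gets\lambda(d_i+q_i)$;
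  \State Receive any step length $\alpha_i\ne0$;\quad $a_i\gets\lambda\alpha_i$;
  \State $x_{i+1}\gets x_i+\alpha_ip_i$;\quad evaluate $g_{i+1}$ and form $h_i$ by \eqref{pred};
  \If{$i=1$}
    \State Form $\hat g$ by \eqref{ghat};\quad $w\gets z$;\quad $r\gets\hat g$;\quad $u\gets-\hat g$;
  \ElsIf{$i\ge2$}
    \State Form $y$ by \eqref{y} and update $w,r,u$ by \eqref{cg} if $u^Ty>0$;
  \EndIf
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

A damped cycle passes \eqref{test} at $i=0$, so the algorithm always proceeds to a new step. Each step costs one gradient and a bounded number of vector operations. The eight vectors $x_i,g_i,d_i,q_i,\hat g,w,r,u$ are carried to the next step. Before $\hat g$ has been formed, two of the last four locations hold $g_0$ and $h_0$.

By the Cauchy--Schwarz inequality and \eqref{offset}, the test \eqref{test} implies
\begin{equation}\label{conseq}
  \norm{d_i}\ge2\theta\norm{g_i},\qquad\norm{g_i}\ge2\theta\norm{d_i},\qquad
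  -g_i^Tp_i\ge\lambda\theta\max\{\norm{g_i}^2,\norm{d_i}^2\}.
\end{equation}
Every $p_k$ is thus a descent direction, and it solves $B_kp_k=-g_k$ for
\begin{equation}\label{B}
  B_k=I-\frac{p_kp_k^T}{p_k^Tp_k}-\frac{g_kg_k^T}{g_k^Tp_k}\succ0 .
\end{equation}
This is the memoryless BFGS matrix with the predicted pair $(p_k,-g_k)$ in place of the latest observed pair. It is never formed.

For the analysis, assume that the schedule is admissible and that $0<|\alpha_k|\le\bar\alpha$ for all $k$. The letter $C$ denotes constants that depend only on $f$, the schedule and $\bar\alpha$, and may change between occurrences. ``Close to $x^*$'' means within a sufficiently small distance that depends on the same data. Within a cycle we write $\varphi=\varphi(t)$ and $e_i=x_i-x^*$. Definition~\ref{def:schedule} shows that, for each fixed $C$ and all small $t$,
\begin{equation}\label{small}
  \varphi=(\theta/2)^{N+5},\qquad\theta\ge\varphi^{1/6},\qquad C^N\le\varphi^{-1/6}.
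\end{equation}
In addition $t/\varphi\to0$, because $\Omega(t)\ge\Omega(1)t$ for $t\le1$. We call the anchor of a cycle \emph{accurate} if
\[
  \norm{z-x^*}\le\varphi(t)\,t .
\]

\begin{lemma}\label{lem:damped}
A damped cycle that starts close to $x^*$ is completed, and its points satisfy $\norm{x_i-x_0}\le C\theta t$.
\end{lemma}

\begin{proof}
Here $d_0=-g_0$ and $\norm{d_{i+1}-d_i}\le2\bar\alpha\theta\norm{d_i}/(N+2)$. As long as the cycle runs, it follows that
\[
 \norm{x_i-x_0}=\norm{d_i-d_0}\le(\exp(2\bar\alpha\theta)-1)t\le C\theta t.
\]
The points stay in $\B$, where $g$ is Lipschitz continuous. Both $-d_i$ and $g_i$ are therefore within $C\theta t$ of $g_0$, which has norm $t$. Hence \eqref{test} holds when $\theta$ is small.
\end{proof}

An accurate anchor is accurate enough to last for a whole cycle, because of Lemma~\ref{lem:dist}.

\begin{lemma}\label{lem:accurate}
An undamped cycle that starts close to $x^*$ with an accurate anchor is completed, and each of its directions satisfies $\norm{p_i+e_i}\le2\theta\norm{e_i}$.
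\end{lemma}

\begin{proof}
By \eqref{basic}, $Ct\ge\norm{d_0}\ge t/(2L)-\varphi t\ge(\theta/2)^2t$. As long as the cycle runs, Lemma~\ref{lem:dist} gives $(\theta/2)^{N+4}t\le\norm{d_i}\le C^Nt$. By \eqref{small}, the upper bound keeps $x_i$ in $\B$, and the lower bound gives
\[
  \norm{d_i+e_i}=\norm{z-x^*}\le\varphi t\le\tfrac{\theta}{2}\norm{d_i}.
\]
In particular, $\norm{d_i}\le\frac43\norm{e_i}$ and $\norm{d_i+e_i}\le\theta\norm{e_i}$. From \eqref{basic},
\[
  -g_i^Td_i=g_i^Te_i-g_i^T(d_i+e_i)\ge(\mu/2-2L\theta)\norm{e_i}^2 .
\]
The right-hand side of \eqref{test} is at most $C\theta\norm{e_i}^2$, so the test holds for small $\theta$. Finally, $\norm{p_i+e_i}\le\norm{d_i+e_i}+\norm{q_i}\le\frac32\theta\norm{d_i}\le2\theta\norm{e_i}$.
\end{proof}

The central estimate is that every completed cycle produces an accurate anchor, whether or not it had one itself.

\begin{proposition}\label{prop:renew}
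If a cycle starts close to $x^*$ and is completed, then the anchor of the next cycle is accurate.
\end{proposition}

\begin{proof}
The first two inequalities in \eqref{conseq} hold for $i=0,\dots,N+2$. In particular, $2\theta t\le\norm{d_0}\le t/(2\theta)$. By Lemma~\ref{lem:dist} and \eqref{basic}, all $x_i$ and $z+q_i$ lie within distance $\rho=C^Nt/\theta\ge t$ of $x^*$. By \eqref{small}, $\rho\le t/\varphi$, so this ball is contained in $\B$. Lemma~\ref{lem:info} applies, and admissibility gives
\[
  \nu=6\rho\,\omega(\rho)\le6(\rho/t)^2\,t\,\omega(t)\le C^N\varphi^3\theta^{-2}t .
\]
Let $D=\min_{0\le i\le N+2}\norm{d_i}$. Lemma~\ref{lem:dist} and \eqref{conseq} give
\begin{equation}\label{lowerg}
  D\ge(\theta/2)^{N+3}t\ge\varphi\theta^{-2}t,\qquad
  \norm{g_i}\ge2\theta D\ge\varphi t,\quad i=0,\dots,N+2 .
\end{equation}
Each of the $N$ CG updates therefore has $\norm{y-Hu}\le\delta\norm{u}$, where
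\[
  \delta=\frac{4\nu}{\theta D}\le C^N\varphi^2\theta^{-1}.
\]
By \eqref{small}, this bound tends to zero with $t$. We may thus assume that $\delta\le\min\{1,\mu/2\}$, so that $\nu\le\delta D\le D$.

At an index with $\norm{d_i}=D$, \eqref{basic} and \eqref{conseq} give $\norm{z-x^*}\le D+2\norm{g_i}/\mu\le CD/\theta$. Hence $\norm{\hat g}\le L\norm{z-x^*}+\nu\le CD/\theta$. For the final $w$, Lemma~\ref{lem:cg} and the bound $\varepsilon_N\le C\varphi^3$ now yield
\[
  \mu\norm{w-x^*}\le\nu+\norm{\hat g+H(w-z)}
  \le\nu+C^N(\delta+\varepsilon_N)D/\theta\le C^N\varphi^2\theta^{-2}D .
\]
Let $t'=\norm{g_{N+2}}$. Since $t'\ge2\theta D$, \eqref{small} gives
\[
  \norm{w-x^*}\le C^N\varphi^2\theta^{-3}t'\le\varphi^{4/3}t'.
\]
Finally, \eqref{lowerg} and the definition of a modulus show that
\begin{equation}\label{Omega}
  \Omega(\norm{g_i})\ge\Omega(\varphi t)\ge\varphi\,\Omega(t)=\varphi^4,\qquad i=0,\dots,N+2.
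\end{equation}
Thus $\varphi(t')\ge\varphi^{4/3}$, and $\norm{w-x^*}\le\varphi(t')t'$ as required.
\end{proof}

We can now state the main result. Let $\theta_k$ be the value of $\theta$ used at step $k$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} with an admissible schedule and arbitrary step lengths satisfying $0<|\alpha_k|\le\bar\alpha$. If it generates an infinite sequence $x_k\to x^*$, then $\theta_k\to0$ and, for all large $k$,
\begin{equation}\label{mainest}
  \norm{p_k-(x^*-x_k)}\le2\theta_k\norm{x_k-x^*}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] the Newton step $p_k^N=-\nabla^2f(x_k)^{-1}g_k$ satisfies $\norm{p_k-p_k^N}/\norm{p_k^N}\to0$;
\item[(ii)] the matrices \eqref{B} satisfy the Dennis--Mor\'e condition \eqref{dm};
\item[(iii)] $\norm{x_{k+1}-x^*}/\norm{x_k-x^*}=|1-\alpha_k|+O(\theta_k)$, so the convergence is Q-superlinear if and only if $\alpha_k\to1$.
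\end{enumerate}
\end{theorem}

\begin{proof}
Every cycle is finite, so there are infinitely many cycles. Their starting points tend to $x^*$, and hence $\theta_k\to0$. Consider a cycle from which on all starting points are close to $x^*$. If it is not completed, then the next cycle is damped and is completed by Lemma~\ref{lem:damped}. By Proposition~\ref{prop:renew}, a completed cycle is followed by an undamped cycle with an accurate anchor. That cycle is completed in turn by Lemma~\ref{lem:accurate}. By induction, all later cycles are undamped and have accurate anchors, and Lemma~\ref{lem:accurate} gives \eqref{mainest}.

With $e_k=x_k-x^*$, we have $g_k=He_k+o(\norm{e_k})$ and $p_k^N=-e_k+o(\norm{e_k})$. Together with \eqref{mainest}, this gives (i). It also gives (ii), because $(B_k-H)p_k=-g_k-Hp_k$. Part (iii) follows from $e_{k+1}=(1-\alpha_k)e_k+\alpha_k(p_k+e_k)$.
\end{proof}

The hypothesis $x_k\to x^*$ holds under the usual step-length rules. From now on, reaching $x^*$ in finitely many steps counts as convergence at every rate.

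\begin{corollary}\label{cor:conv}
Let Assumption~\ref{ass} hold and let the schedule be admissible.
\begin{enumerate}
\item[(i)] Let $0<a\le1$. From every point sufficiently close to $x^*$, Algorithm~\ref{alg} converges to $x^*$ for all step lengths in $[a,2-a]$. With unit steps, it converges Q-superlinearly and uses no function values.
\item[(ii)] Let $f$ be strongly convex with Lipschitz gradient, and let $0<c_1<\frac12$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha g_k^Tp_k$. From every starting point, $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Lemma~\ref{lem:damped}, the first cycle is completed and at most doubles the error. Proposition~\ref{prop:renew} and Lemma~\ref{lem:accurate} then apply to the later cycles by induction. Indeed, each step of such a cycle multiplies the error by at most $1-a+4\theta_k\le1-a/2$, so the iterates stay close to $x^*$ and converge to it. Theorem~\ref{thm:main} gives the last claim.

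(ii) The values $f(x_k)$ decrease, so the gradients are bounded. Suppose that $\inf_k\norm{g_k}>0$. Then $\theta$ and $\lambda$ are bounded away from zero. By \eqref{conseq}, so are $-g_k^Tp_k$ and $-g_k^Tp_k/\norm{p_k}^2$. Lipschitz continuity of $g$ then bounds $\alpha_k$ away from zero, and each step reduces $f$ by a fixed amount, which is impossible. Hence $\inf_k\norm{g_k}=0$, and monotonicity and strong convexity give $x_k\to x^*$. By \eqref{mainest},
\[
 f(x_k+p_k)-f(x_k)=-\tfrac12e_k^THe_k+o(\norm{e_k}^2),\qquad g_k^Tp_k=-e_k^THe_k+o(\norm{e_k}^2).
\]
Since $c_1<\frac12$, the unit step is eventually accepted.
\end{proof}

\subsection{The choice of schedule}\label{subsec:schedule}

A constant cycle length gives an explicit rate. A slowly growing length gives a single method that needs no information about the problem.

\begin{corollary}\label{cor:schedule}
Let Assumption~\ref{ass} hold.
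\begin{enumerate}
\item[(i)] Let $\omega=O(\Omega)$, and let $N$ be constant and at least the number of distinct spectral values of $H$, for example $N=n$. Then the schedule is admissible. If $x_k\to x^*$ and $\alpha_k=1$ for large $k$, then
\[
  \norm{x_{k+1}-x^*}=O\bigl(\Omega(\norm{x_k-x^*})^{1/(4N+20)}\,\norm{x_k-x^*}\bigr).
\]
For a Lipschitz Hessian and $\Omega(t)=t$, the Q-order is thus at least $1+1/(4N+20)$.
\item[(ii)] Let $\Omega(t)=1/\log(\mathrm e+1/t)$, $b(t)=3+\log(1/\Omega(t))$ and $N(t)=\lceil b(t)/\sqrt{\log b(t)}\,\rceil$. This schedule is admissible whenever $\omega$ is a Dini modulus and $H=\sigma I+S$, where $S$ is compact and its eigenvalues satisfy $\sum_j|s_j|^p<\infty$ for some $p>0$. The condition on $H$ always holds in finite dimension.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\varepsilon_N=0$. By \eqref{small} and \eqref{Omega}, $\theta_k\le2\Omega(\norm{g_k})^{1/(4N+20)}$ for large $k$. Combine this with \eqref{mainest} and \eqref{basic}.

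(ii) The function $t\log(\mathrm e+1/t)$ is increasing, so $\Omega$ is a modulus, and clearly $N=o(b)$. Since $\omega(t)\log(1/t)\le\int_t^1\omega(s)s^{-1}ds$, we have $\omega=O(\Omega)$. If $H$ has finite spectrum, then $\varepsilon_{N(t)}=0$ for small $t$. Otherwise, order the $s_j$ by decreasing absolute value and, following Winther \cite{Win}, take $R(\zeta)=\prod_{j\le N}(1-\zeta/(\sigma+s_j))$. At each spectral value that is not a root of $R$, the $j$th factor has absolute value at most $2|s_j|/\mu$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{winther}
  \varepsilon_N\le\prod_{j\le N}\frac{2|s_j|}{\mu}\le\bigl(CN^{-1/p}\bigr)^N .
\end{equation}
As $N\log N/b\to\infty$, it follows that $\varepsilon_{N(t)}=O(\exp(-b(t)))=O(\Omega(t))$.
\end{proof}

For an arbitrary compact $S$, the first inequality in \eqref{winther} gives $\varepsilon_N^{1/N}\to0$. An admissible schedule then exists for every modulus $\omega$: take $\Omega=\omega$, and let $N(t)$ be the least $N\ge1$ with $\varepsilon_N\le\omega(t)$.

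\section{Limits of limited-memory methods}\label{sec:limits}

Algorithm~\ref{alg} commits to a modulus $\Omega$ in advance, has an exponent of order $1/n$, and keeps its offsets even where $f$ is quadratic. This section shows that each of these features reflects a limitation of every method in a broad class. Here $X=\rn$.

\begin{definition}
An \emph{$m$-vector method} starts from a point $x_0$ and a subspace $V_0$, both independent of $f$. It generates points $x_k$ and subspaces $V_k$ such that
\[
  x_{k+1}-x_k\in V_k+\spn\{g_k\},\qquad V_{k+1}\subseteq V_k+\spn\{g_k\},\qquad\dim V_k\le m .
\]
The pair $(x_{k+1},V_{k+1})$ may be any deterministic function of $(x_i,f(x_i),g_i)_{i\le k}$. The method stops when $g_k=0$.
\end{definition}

Trial points of a line search count as iterates. The class contains nonlinear CG and limited-memory BFGS with scalar initial matrices. Algorithm~\ref{alg}, with unit steps or Armijo backtracking, can be run as a $9$-vector method. Its subspace is spanned by $g_i,d_i,q_i,\hat g,w-z,r,u$ and the first two coordinate vectors, and offsets that are left free are taken in the plane of the latter two.

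Fix $H=\operatorname{diag}(1,\dots,n)$. Let $\F_\omega$ be the set of $C^2$ functions such that, for all $x\ne x'$,
\[
  \norm{\nabla^2f(x)-H}\le\tfrac12,\qquad\norm{\nabla^2f(x)-\nabla^2f(x')}\le\omega(\norm{x-x'}).
\]
These functions are strongly convex and have Lipschitz gradients. Let $\Q$ be the set of $C^\infty$ functions with $\sup_x\norm{\nabla^2f(x)-H}<\frac12$ whose Hessian equals $H$ near the minimizer. We write $E_k$ for the distance from $x_k$ to the minimizer.

The argument is a resisting-oracle construction in the manner of Nemirovsky and Yudin \cite{NY}. Fix a $C^\infty$ function $\chi$, supported in the open unit ball and equal to one on the closed ball of radius $\frac12$. For $f\in\Q$ with minimizer $x^*$, define
\begin{equation}\label{bump}
  \tilde f(x)=f(x)-\chi\bigl((x-x^*)/\rho\bigr)\,v^TH(x-x^*).
\end{equation}
With $s=\norm{v}$, the $j$th derivative of $\tilde f-f$ is bounded by $C_js\rho^{1-j}$. For every modulus $\omega$, the Hessians of $\tilde f-f$ at two points a distance $t$ apart therefore differ by at most
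\begin{equation}\label{bumpmod}
  C\frac{s}{\rho}\min\{1,t/\rho\}\le C\frac{s}{\rho\,\omega(\rho)}\,\omega(t).
\end{equation}
If $\rho$ and $s/\rho$ are small, then $\tilde f\in\Q$ and its minimizer is $x^*+v$. The next lemma shows that a limited-memory method cannot find the new minimizer quickly.

\begin{lemma}\label{lem:shift}
Let $J\ge1$ be an integer with $n\ge(m+2)J+2$, and let $c$ be the constant of Lemma~\ref{lem:avoid}. Run an $m$-vector method on $f\in\Q$. Suppose that $\nabla^2f=H$ within distance $\rho$ of $x^*$, that $E_i\ge\rho$ for $i<k$, and that $E_k\le\rho/4$. For every $0<s\le\rho/4$, there is a $v$ with $\norm{v}=s$ and the following property. The run on $\tilde f$ has the same points $x_0,\dots,x_k$, and its distances $\tilde E_i$ to $x^*+v$ satisfy, for some $\ell\in\{k+1,\dots,k+J\}$,
\[
  \tilde E_i\ge cs\quad(k\le i\le\ell),\qquad\tilde E_i\le\rho\quad(k\le i<\ell),
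\]
where $\ell=k+J$ or $\tilde E_\ell\ge\rho/4$.
\end{lemma}

\begin{proof}
The functions $f$ and $\tilde f$ agree near $x_0,\dots,x_{k-1}$. Hence $x_0,\dots,x_k$ and $V_k$ do not depend on $v$. Let $e=x_k-x^*$ and
\[
  U=V_k+HV_k+\dots+H^{J-1}V_k+\spn\{e,He,\dots,H^Je\}.
\]
Then $\dim U\le mJ+J+1\le n-J-1$. Let $v$ be $s$ times the unit vector given by Lemma~\ref{lem:avoid} for $U$.

Consider the run on $\tilde f$. Let $\ell$ be the first index greater than $k$ with $\norm{x_\ell-x^*}>\rho/2$, or $\ell=k+J$ if there is no such index up to $k+J$. For $k\le i<\ell$, the gradient is $H(e-v)+H(x_i-x_k)$. By induction on $j=1,\dots,\ell-k$, both $x_{k+j}-x_k$ and $V_{k+j}$ lie in
\[
  V_k+\dots+H^{j-1}V_k+\spn\{H(e-v),\dots,H^j(e-v)\}.
\]
For $k\le i\le\ell$, it follows that $x_i-x^*-v\in U-R(H)v$ for some polynomial $R$ with $\deg R\le J$ and $R(0)=1$. Thus $\tilde E_i\ge cs$. The other claims follow from the choice of $\ell$ and from $s\le\rho/4$.
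\end{proof}

\begin{theorem}\label{thm:lower}
Fix an $m$-vector method on $\rn$, where $m\le n-4$.
\begin{enumerate}
\item[(i)] Let $\gamma=(m+2)/(n-2)$. For every modulus $\omega$, there is an $f\in\F_\omega$ on which the method does not converge with $E_{k+1}=O(\omega(E_k)^\gamma E_k)$.
\item[(ii)] There is a modulus $\Omega$ such that, for every modulus $\omega$ that is not $O(\Omega)$, the method fails to converge Q-superlinearly on some $f\in\F_\omega$.
\item[(iii)] If the method reaches the minimizer of every $f\in\Q$ in finitely many steps, then it fails to converge Q-superlinearly on some strongly convex $C^\infty$ function.
\end{enumerate}
\end{theorem}

\begin{proof}
The three parts use one construction. In (iii), take $\omega(t)=t$. Start from a quadratic $f_0$ with Hessian $H$ and minimizer different from $x_0$. At stage $j\ge1$, we obtain $f_j\in\Q\cap\F_\omega$ from $f_{j-1}$ by Lemma~\ref{lem:shift}. If the method already fails as asserted on $f_{j-1}$, we are done. We may therefore assume that, on $f_{j-1}$, it either terminates or converges Q-superlinearly. We show below that, with $\rho$ and $s/(\rho\,\omega(\rho))$ as small as desired, the run on $f_j$ can be made to satisfy
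\begin{equation}\label{bad}
  \tilde E_{i+1}>j\,\omega(\tilde E_i)^\gamma\tilde E_i\ \text{ in (i)},\qquad
  \tilde E_{i+1}>\tfrac c3\tilde E_i\ \text{ in (ii) and (iii)},
\end{equation}
at some $i$ with $k-1\le i<\ell$. Note that $\tilde E_0,\dots,\tilde E_\ell$ are all positive.

Granting this, choose the perturbations so small that three conditions hold. First, their $C^2$ norms sum to less than $\frac12$, and the coefficients of $\omega(t)$ in \eqref{bumpmod} sum to at most one. Second, the ball of radius $\rho$ used at each stage contains none of the points $x_0,\dots,x_\ell$ of the earlier stages. Third, the total displacement of the minimizer after each stage is too small to destroy the strict inequality \eqref{bad} of that stage or the positivity of $\tilde E_0,\dots,\tilde E_\ell$. Then $f=\lim f_j$ belongs to $\F_\omega$, and the run on $f$ reproduces the points $x_0,\dots,x_\ell$ of every stage. It does not terminate, and it satisfies the inequalities \eqref{bad} at an increasing sequence of indices. This is the asserted failure. It remains to arrange \eqref{bad}. We use $J=\lfloor(n-2)/(m+2)\rfloor$ in (i), and $J=1$ otherwise.

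\emph{Terminating runs.} Suppose that the run on $f_{j-1}$ ends with $E_k=0$. Lemma~\ref{lem:shift} applies to every small $\rho$ and every $s\le\rho/4$, which we take rational. It gives $\tilde E_k=s$ and $\tilde E_{k+1}\ge cs$, so \eqref{bad} holds for small $s$. In (iii), this is the only case. There we take $s$ so small that the $C^j$ norm of $f_j-f_{j-1}$ is at most $2^{-j}$, which makes $f$ a $C^\infty$ function.

\emph{Infinite runs in (i).} Choose $\beta$ with $1/(J+1)<\beta<\gamma$. For large $k$, we have $E_{k-1}=\min_{i<k}E_i$ and $E_k\le E_{k-1}/4$. Take $\rho=E_{k-1}$ and $s=\rho\,\omega(\rho)^{\beta(J+1)}$. Then $\rho$ and $s/(\rho\,\omega(\rho))$ tend to zero as $k\to\infty$. If $\ell=k+J$, the product of the $J+1$ quotients $\tilde E_{i+1}/\tilde E_i$, $k-1\le i<\ell$, is at least $cs/(2\rho)$. Otherwise, the last quotient is at least $\frac14$. In both cases, some quotient is at least $\frac c4\omega(\rho)^\beta$. At its index, $\tilde E_i\le2\rho$, so $\omega(\tilde E_i)\le2\omega(\rho)$. As $\beta<\gamma$, \eqref{bad} holds when $k$ is large.

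\emph{Infinite runs in (ii).} We first define $\Omega$, independently of $\omega$. Fix one choice of $v$ for each set of data in Lemma~\ref{lem:shift}. Only countably many functions in $\Q$ arise from $f_0$ by finitely many applications of the lemma with rational $\rho$ and $s$. For each of them on which the run is infinite and Q-superlinear, the function
\[
  \psi(t)=\sup\{E_k/E_{k-1}:k\ge1,\ E_k\le t\}
\]
tends to zero as $t\to0$. List these functions as $\psi_1,\psi_2,\dots$, padding with zero functions if necessary. Choose $t_l\downarrow0$ so that $\psi_1,\dots,\psi_l\le1/l$ on $(0,t_l]$, and set
\[
  \Omega(t)=\sup_{l\ge1}\frac1l\min\{1,t/t_{l+1}\}.
\]
This is a modulus, and each $\psi_l$ is at most $\Omega$ on $(0,t_l]$.

If $\omega$ is not $O(\Omega)$, then $t$ and $\Omega(t)/\omega(t)$ can be made simultaneously as small as desired. For such a $t$, let $k$ be the first index with $E_k\le t$ in the run on $f_{j-1}$. Choose rational numbers $\rho\in[E_{k-1}/2,E_{k-1}]$ and $s\in[E_k,2E_k]$. As $t\to0$, we have $k\to\infty$ and $\rho\to0$, so Lemma~\ref{lem:shift} applies. The function $f_{j-1}$ belongs to the countable family above, and $\rho>t/2$. Therefore
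\[
  \frac{s}{\rho\,\omega(\rho)}\le\frac{4E_k}{E_{k-1}}\cdot\frac{2}{\omega(t)}\le\frac{8\,\Omega(t)}{\omega(t)}.
\]
Finally, $\tilde E_k\le2s$ and $\tilde E_{k+1}\ge cs$, which gives \eqref{bad}.
\end{proof}

For fixed $m\ge9$ and $n\ge m+4$, Corollary~\ref{cor:schedule}(i) and Theorem~\ref{thm:lower}(i) place the best exponent of $\omega(E_k)$ in the contraction factor between $1/(4n+20)$ and $(m+2)/(n-2)$. This holds for every modulus. For Lipschitz Hessians, the best Q-order is thus $1+\Theta(1/n)$. Whether Q-superlinear convergence is attainable at all has an exact answer.

\begin{corollary}\label{cor:iff}
Let $9\le m\le n-4$, and let $\mathcal M$ be a set of moduli. The following are equivalent.
\begin{enumerate}
\item[(i)] Some $m$-vector method converges Q-superlinearly on every strongly convex function on $\rn$ whose gradient is Lipschitz and whose Hessian has a modulus of continuity in $\mathcal M$.
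\item[(ii)] There is a modulus $\Omega$ such that $\omega=O(\Omega)$ for every $\omega\in\mathcal M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower}(ii) shows that (i) implies (ii). Conversely, apply Corollary~\ref{cor:conv}(ii) with the schedule $(\Omega,n)$. Only finitely many trial points are rejected, so the sequence of all evaluation points converges Q-superlinearly.
\end{proof}

\section{Conclusion}

The independence of step lengths found in \cite{AF} for quadratic problems has a nonlinear counterpart. Eight stored vectors and one gradient per iteration give directions that converge to the Newton direction, and hence Q-superlinear convergence with unit steps. The limitation of memory shows up elsewhere. A span method with fixed memory needs an asymptotic bound on the modulus of the Hessian, and its Q-order is at most $1+O(1/n)$. To be Q-superlinear on all smooth problems, it must also give up finite termination on some locally quadratic ones.

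The results are asymptotic and concern exact arithmetic. They do not assert superlinear convergence of standard limited-memory BFGS. Nor do they assert that Algorithm~\ref{alg} needs fewer gradients than a truncated Newton method to reach a given accuracy. We have not determined the best constant in the Q-order.

\appendix
\section{Two lemmas on Krylov subspaces}

The first lemma bounds the effect of inexact Hessian actions on CG. The comparison with an exact run follows the approach of Cohen \cite{Coh}. We include a proof because the dependence on $N$ is needed.

\begin{lemma}\label{lem:cg}
Let $H$ be self-adjoint with $\mu I\preceq H\preceq LI$, and let $0\le\delta\le\mu/2$. Starting from $w=z$, $r=\hat g$, $u=-\hat g$, perform $N\ge1$ updates \eqref{cg}, each with $\norm{y-Hu}\le\delta\norm{u}$. Then
\[
  \norm{\hat g+H(w-z)}\le C^N(\delta+\varepsilon_N)\norm{\hat g},
\]
where $C$ depends only on $\mu$ and $L$.
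\end{lemma}

\begin{proof}
Index the vectors by the number $j$ of updates performed. If $u_j\ne0$, then $u_j^Ty_j\ge\frac\mu2\norm{u_j}^2$ and $\norm{y_j}\le2L\norm{u_j}$. The operator $\Pi_j=I-y_ju_j^T/(u_j^Ty_j)$ is idempotent and has norm at most $C$, and
\[
  r_{j+1}=\Pi_jr_j,\qquad u_{j+1}=-\Pi_j^Tr_{j+1},\qquad-r_{j+1}^Tu_{j+1}=\norm{r_{j+1}}^2 .
\]
For all $j$, it follows that $\norm{r_j}\le\norm{u_j}\le C\norm{r_j}$, $\norm{r_{j+1}}\le C\norm{r_j}$ and $\norm{w_{j+1}-w_j}\le2\norm{r_j}/\mu$. In particular, $u_j=0$ only if $r_j=0$, and then both remain zero. Summing the updates gives
\begin{equation}\label{gap}
  \norm{\hat g+H(w_N-z)-r_N}\le\delta\sum_{j<N}\norm{w_{j+1}-w_j}\le C^N\delta\norm{\hat g}.
\end{equation}

Let bars denote the run with exact products. This is CG, so $\norm{\bar r_j}\le\sqrt{L/\mu}\,\varepsilon_j\norm{\hat g}$, where $\varepsilon_j\le1$. Put $\Delta_j=\norm{r_j-\bar r_j}+\norm{u_j-\bar u_j}$. If $u_j=0$ or $\bar u_j=0$, the bounds above give $\Delta_{j+1}\le C\Delta_j$.

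Otherwise, $\Pi_j$ depends only on $u_j/\norm{u_j}$ and $y_j/\norm{u_j}$. This dependence is Lipschitz, since these vectors are bounded and their inner product is at least $\mu/2$. The unit vectors along $u_j$ and $\bar u_j$ differ by at most $2\Delta_j/\norm{\bar u_j}\le2\Delta_j/\norm{\bar r_j}$. Hence
\[
  \norm{\Pi_j-\bar\Pi_j}\,\norm{\bar r_j}\le C(\Delta_j+\delta\norm{\hat g}).
\]
We insert this in
\begin{align*}
  r_{j+1}-\bar r_{j+1}&=\Pi_j(r_j-\bar r_j)+(\Pi_j-\bar\Pi_j)\bar r_j,\\
  u_{j+1}-\bar u_{j+1}&=-\Pi_j^T(r_{j+1}-\bar r_{j+1})-(\Pi_j-\bar\Pi_j)^T\bar r_{j+1},
\end{align*}
and obtain $\Delta_{j+1}\le C(\Delta_j+\delta\norm{\hat g})$. As $\Delta_0=0$, we get $\Delta_N\le C^N\delta\norm{\hat g}$. The result follows from \eqref{gap} and $\norm{r_N}\le\norm{\bar r_N}+\Delta_N$.
\end{proof}

The second lemma provides a Krylov subspace that stays away from a given subspace.

\begin{lemma}\label{lem:avoid}
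Let $H=\operatorname{diag}(1,\dots,n)$ and $J+1\le n$. There is a $c\in(0,1)$, depending only on $n$ and $J$, with the following property. For every subspace $U$ with $\dim U\le n-J-1$, there is a unit vector $v$ such that $\dist(R(H)v,U)\ge c$ for all polynomials $R$ with $\deg R\le J$ and $R(0)=1$.
\end{lemma}

\begin{proof}
We may enlarge $U$ to have dimension $n-J-1$. Let $P_U$ be the orthogonal projector onto $U^\perp$. Let $c(U)$ be the maximum, over unit vectors $v$, of the smallest singular value of the $n\times(J+1)$ matrix $P_U[\,v\ Hv\ \cdots\ H^Jv\,]$. Some $J+1$ coordinate vectors span a complement of $U$. If $v$ is their normalized sum, then $v,\dots,H^Jv$ form a basis of that complement, because a Vandermonde matrix with distinct nodes is nonsingular. Hence $c(U)>0$. The function $c(U)$ is continuous on the compact set of such projectors, so it has a lower bound $c\in(0,1)$. The claim follows because the coefficient vector of $R$ has norm at least one.
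\end{proof}

\section*{Use of generative AI}

This manuscript, including its proofs, was produced by a generative AI model.

\end{document}
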